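\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\begin{document}

\title{The Strongly Stable Roommates Problem with Approximate Ties:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamiyama showed that linear programming solves the strongly stable roommates problem with ties. We determine how far this result extends to approximate ties. Given utilities and fixed rationals $\alpha,\beta\ge0$, call a matching $(\alpha,\beta)$-stable if there is no pair in which one agent gains more than $\alpha$ and the other loses at most $\beta$. Strong stability is the case $\alpha=\beta=0$. Suppose that an $(\alpha,\beta)$-stable matching is promised to exist. If $\beta<2\alpha$, then, for every constant $\gamma\ge\alpha$, it is NP-hard even to find a matching with no pair in which both agents gain more than $\gamma$. In particular, under partially ordered preferences, it is NP-hard to find a weakly stable matching when a strongly stable one exists. If $\beta\ge2\alpha$, then linear programming yields a $(2\alpha,\beta-\alpha)$-stable matching in polynomial time. For $\alpha>0$, improving either of these two parameters is NP-hard.
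\end{abstract}

\section{Introduction}

This paper concerns the stable roommates problem, in which agents on the vertices of a general graph are to be paired according to their preferences. An instance may have no stable matching~\cite{GS}, and Irving~\cite{Irving} showed how to decide existence in polynomial time for strict preferences. With ties, the complexity depends on the notion of stability. A matching is weakly stable if no two agents prefer each other to their partners. It is strongly stable if there is no pair in which one agent would become better off and the other would not become worse off. Deciding existence is NP-complete for weak stability~\cite{Ronn}. For strong stability, Scott~\cite{Scott} and Kunysz~\cite{K16} gave combinatorial polynomial-time algorithms.

Linear programming offers a second route to these problems. Roth, Rothblum, and Vande Vate~\cite{RRV} found that the linear program for stable marriage is self-dual, in the sense that each feasible solution yields an optimal dual solution. Abeledo and Blum~\cite{AB} and Teo and Sethuraman~\cite{TS} used linear programs to solve the roommates problem with strict preferences. Kunysz~\cite{K18} obtained a self-dual program for strong stability in bipartite graphs. Kamiyama~\cite{Kam} used it to extend the method of Abeledo and Blum to strongly stable roommates.

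These algorithms for strong stability assume that indifference is transitive. This fails for an agent who ignores small differences in utility~\cite{Luce}. Irving, Manlove, and Scott~\cite{IMS} proved that deciding the existence of a strongly stable matching is NP-complete under partial orders, even in bipartite graphs. Cseh and Juhos~\cite{CJ} showed that the bipartite problem remains tractable if indifference is transitive on one side. Both results concern exact solutions. They leave open whether a nearly stable matching can be found when the ties are only approximate. Stability notions with utility thresholds appear in \cite{Csaji,PRVW}, but there both members of a blocking pair have to gain.

Our aim is to locate the limit of Kamiyama's result in this direction. We let a pair block if one member gains more than $\alpha$ and the other loses at most $\beta$, and we call a matching with no such pair $(\alpha,\beta)$-stable. Fix non-negative rationals $\alpha\le\alpha'$ and $\beta'\le\beta$. We are promised that an $(\alpha,\beta)$-stable matching exists, and we ask for an $(\alpha',\beta')$-stable one. We prove that this can be done in polynomial time if
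\begin{equation}\label{eq:region}
\beta\ge2\alpha,\qquad \alpha'\ge2\alpha,\qquad \beta'\le\beta-\alpha,
\end{equation}
and that it is NP-hard in every other case, even in bipartite graphs (Theorem~\ref{thm:all}).

The main lower bound (Theorem~\ref{thm:hard}) shows that the change at $\beta=2\alpha$ is abrupt. Let $\beta<2\alpha$, and let $\gamma\ge\alpha$ be arbitrarily large. In general graphs of bounded degree, it is NP-hard to tell whether an $(\alpha,\beta)$-stable matching exists or every matching leaves linearly many pairs in which \emph{both} agents gain more than $\gamma$. Consequently, under partial orders, it is NP-hard to distinguish roommates instances with a strongly stable matching from those with no weakly stable matching. The theorems of \cite{Ronn} and \cite{IMS} each treat one of these two notions. Our gap makes every notion between them NP-hard. It needs at most one triple per agent on which indifference is intransitive. Instances with no such triple are exactly those of \cite{Kam}.

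The proofs rest on two points.
\begin{itemize}
\item Self-duality survives the introduction of thresholds, and it acquires a new consequence. For $\beta\ge\alpha$, no two edges at a vertex in the support of a fractional solution have a utility difference in $(\alpha,\beta]$. If $\beta\ge2\alpha$, indifference is therefore transitive on the support, although the input utilities are arbitrary.
\item If $\beta<2\alpha$, the support can contain edges of utilities $0,\alpha,2\alpha$ at one vertex. From such vertices we build a gadget with $k$ stable matchings, each of which favors its own pair of vertices. No perfect matching favors more than four of these vertices, however large $k$ is. This allows a reduction from Label Cover.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:lem} studies the linear program, and Section~\ref{sec:alg} turns it into an algorithm. Section~\ref{sec:low} proves the lower bounds, whose proofs use only Section~\ref{sec:pre}.

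\section{Preliminaries}\label{sec:pre}

We write $[k]:=\{1,\dots,k\}$, and $x(F):=\sum_{e\in F}x(e)$ for a vector $x$. An \emph{instance} consists of a simple graph $G=(V,E)$ and a utility function $u_v\colon E(v)\to\mathbb{Q}$ for each $v\in V$. Here $F(v)$ denotes the set of edges of $F\subseteq E$ that contain $v$. For a matching $\mu$, we let $\mu(v)$ be its edge at $v$, or $\emptyset$ if $v$ is unmatched. We put $u_v(\emptyset):=-\infty$, so every edge is preferred to being unmatched. The \emph{gain} of an edge $e$ at $v\in e$ with respect to $\mu$ is
\[
u_v(e)-u_v(\mu(v))\in\mathbb{Q}\cup\{\infty\}.
\]
The parameters $\alpha,\beta,\alpha',\beta',\gamma$ are always fixed non-negative rationals.

\begin{definition}
An edge \emph{$(\alpha,\beta)$-blocks} $\mu$ if both of its gains are at least $-\beta$ and one of them exceeds $\alpha$. The matching $\mu$ is \emph{$(\alpha,\beta)$-stable} if no edge $(\alpha,\beta)$-blocks it. An edge is \emph{$\gamma$-improving} for $\mu$ if both of its gains exceed $\gamma$.
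\end{definition}

An edge of $\mu$ has gains $0$ and never blocks. Increasing $\alpha$ or decreasing $\beta$ weakens stability. The strong stability of \cite{Kam} is $(0,0)$-stability.

We also refer to the model of \cite{CJ,IMS}, where each vertex $v$ has a strict partial order $\succ_v$ on $E(v)$ and prefers every edge to $\emptyset$. There, $\mu$ is \emph{strongly stable} if $e\succ_v\mu(v)$ implies $\mu(w)\succ_w e$ whenever $e=\{v,w\}\in E$. It is \emph{weakly stable} if no edge is preferred by both of its ends. An \emph{intransitive triple} at $v$ consists of edges $e\succ_v g$ and a third edge that is incomparable with both. A partial order is a list with ties exactly when it has no intransitive triple.

Given utilities and $\alpha$, let $e\succ_v f$ mean $u_v(e)>u_v(f)+\alpha$. For these partial orders, strong stability is $(\alpha,\alpha)$-stability, and weak stability is the absence of $\alpha$-improving edges.

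\section{Useful Lemmas}\label{sec:lem}

In this section and the next, we assume that $\beta\ge2\alpha$. For $x\in\mathbb{R}_+^E$, $e\in E$, and $v\in e$, define
\begin{align*}
\lo_x(e,v)&:=1-x(\{f\in E(v)\mid u_v(f)\ge u_v(e)-\alpha\}),\\
\hi_x(e,v)&:=x(\{f\in E(v)\mid u_v(f)>u_v(e)+\beta\}).
\end{align*}
Let ${\bf P}$ be the polytope of all $x\in\mathbb{R}_+^E$ such that
\begin{align}
x(E(v))&\le1 &&(v\in V),\label{eq:deg}\\
\lo_x(e,v)&\le\hi_x(e,w) &&(e=\{v,w\}\in E).\label{eq:stab}
\end{align}
Here and below, a condition on $e=\{v,w\}$ is imposed for both orders of $v$ and $w$. For $\alpha=\beta=0$, this is the system of \cite{K18}, that is, the system of \cite{Kam} without its odd-set inequalities.

\begin{lemma}\label{lem:in}
The characteristic vector $\chi_\sigma$ of an $(\alpha,\beta)$-stable matching $\sigma$ belongs to ${\bf P}$.
\end{lemma}
\begin{proof}
Let $x=\chi_\sigma$. Then \eqref{eq:deg} holds. The value $\lo_x(e,v)$ is $1$ if the gain of $e$ at $v$ exceeds $\alpha$, and $0$ otherwise. The value $\hi_x(e,w)$ is $1$ if the gain of $e$ at $w$ is below $-\beta$, and $0$ otherwise. So \eqref{eq:stab} says that $e$ does not block $\sigma$.
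\end{proof}

Suppose that ${\bf P}\ne\emptyset$. Let $E^+$ be the set of edges on which some point of ${\bf P}$ is positive, and let $V_1$ be the set of their ends. Statements (S1) and (S2) below extend the self-duality lemma of \cite{K18} (see also \cite[Lemma~3]{Kam}). Statement (S3) is vacuous for exact ties.

\begin{lemma}\label{lem:dual}
Let $x\in{\bf P}$.
\begin{description}
\item[(S1)] $x(E(v))=1$ for all $v\in V_1$.
\item[(S2)] $\lo_x(e,v)=\hi_x(e,w)$ for all $e=\{v,w\}\in E^+$.
\item[(S3)] $u_v(e)-u_v(f)\notin(\alpha,\beta]$ for all $v\in V_1$ and $e,f\in E^+(v)$.
\end{description}
\end{lemma}
\begin{proof}
By convexity, some $z\in{\bf P}$ has support $E^+$. Then $y:=(x+z)/2\in{\bf P}$ also has support $E^+$. Multiply the slack of each inequality \eqref{eq:stab} at $y$ by $y(e)$, and add the results. This gives
\begin{equation}\label{eq:sum}
\sum_{v\in V}\ \sum_{e\in E(v)}y(e)\bigl(\hi_y(e,v)-\lo_y(e,v)\bigr)\ge0.
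\end{equation}
Fix $v$ and put $s:=y(E(v))$. For $t\ge0$, let $m(t)$ be the sum of $y(e)y(f)$ over the ordered pairs $e,f\in E(v)$ with $u_v(e)-u_v(f)>t$. Then
\[
\sum_{e\in E(v)}y(e)\hi_y(e,v)=m(\beta),\qquad
\sum_{e\in E(v)}y(e)\lo_y(e,v)=s(1-s)+m(\alpha).
\]
Since $m(\beta)\le m(\alpha)$, each vertex contributes at most $0$ to \eqref{eq:sum}. Hence each contributes exactly $0$. This means that $m(\alpha)=m(\beta)$, which is (S3), and that $s=1$ if $v\in V_1$. Moreover, \eqref{eq:sum} holds with equality, so \eqref{eq:stab} is tight at $y$ for every $e\in E^+$. An inequality that holds at $x$ and $z$ and is tight at their midpoint is tight at $x$. Thus (S1) and (S2) follow.
\end{proof}

\begin{lemma}\label{lem:class}
For each $v\in V_1$, the set $E^+(v)$ can be partitioned into non-empty classes numbered $1,\dots,k_v$ with the following properties. Utilities in one class differ by at most $\alpha$. If $i<j$, every utility in class $j$ exceeds every utility in class $i$ by more than $\beta$.
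\end{lemma}
\begin{proof}
For $e,f\in E^+(v)$, write $e\approx f$ if $|u_v(e)-u_v(f)|\le\alpha$. If $e\approx f\approx g$, then $|u_v(e)-u_v(g)|\le2\alpha\le\beta$, and (S3) gives $e\approx g$. So $\approx$ is an equivalence relation. Its classes are intervals in the order of utility, and by (S3) distinct classes are more than $\beta$ apart.
\end{proof}

Let $r_v(e)$ be the number of the class of $e\in E^+(v)$, and let $h_v(i)$ be the largest utility in class $i$. For $v\notin V_1$, put $k_v:=1$ and $h_v(1):=-\infty$.

\section{Algorithm}\label{sec:alg}

The algorithm selects one class at each vertex and then matches inside the selected classes. The use of 2-SAT for roommates problems is due to Gusfield~\cite{Gus} and Feder~\cite{Feder}. Perfect matchings among tied edges are also used in \cite{K16,Scott}.

Define a graph $H$ on the nodes $(v,i)$ with $v\in V_1$ and $i\in[k_v]$. Each $e=\{v,w\}\in E^+$ becomes an edge between $(v,r_v(e))$ and $(w,r_w(e))$. A node is \emph{good} if its connected component has a perfect matching.

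\begin{definition}
A choice of $\rho(v)\in[k_v]$ for each $v\in V$ is an \emph{admissible selection} if the following conditions hold.
\begin{description}
\item[(A1)] For $e=\{v,w\}\in E^+$, we have $\rho(v)<r_v(e)$ if and only if $\rho(w)>r_w(e)$.
\item[(A2)] For $v\in V_1$, the node $(v,\rho(v))$ is good.
\item[(A3)] For $e=\{v,w\}\in E$, if $h_v(\rho(v))<u_v(e)-\alpha$, then $h_w(\rho(w))>u_w(e)+\beta$.
\end{description}
\end{definition}

Applied in both orders, (A1) shows that $\rho(v)=r_v(e)$ if and only if $\rho(w)=r_w(e)$. Hence, under (A1), the \emph{selected nodes} $(v,\rho(v))$, $v\in V_1$, form a union of components of $H$.

Correctness depends on the next lemma, which is proved in Section~\ref{sec:sel}.

\begin{lemma}\label{lem:sel}
If an $(\alpha,\beta)$-stable matching exists, then an admissible selection exists.
\end{lemma}

\begin{algorithm}[ht]
If ${\bf P}=\emptyset$, return {\bf No}.\\
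Compute $E^+$ by maximizing each coordinate over ${\bf P}$.\\
Construct $H$ and determine its good nodes.\\
Find an admissible selection $\rho$. If there is none, return {\bf No}.\\
Choose a perfect matching in each selected component of $H$, and return the corresponding set $\mu\subseteq E$.
\caption{Finding a $(2\alpha,\beta-\alpha)$-stable matching}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\beta\ge2\alpha$. In polynomial time, Algorithm~\ref{alg} either returns a $(2\alpha,\beta-\alpha)$-stable matching or correctly reports that no $(\alpha,\beta)$-stable matching exists.
\end{theorem}
\begin{proof}
Steps 1 and 2 solve linear programs of polynomial size. Steps 3 and 5 use a maximum matching algorithm~\cite{Edm}. For Step 4, take a Boolean variable $b_{v,i}$ meaning $\rho(v)\ge i$ for each $v\in V$ and $i\in[k_v+1]$. Require $b_{v,1}$, $\neg b_{v,k_v+1}$, and $b_{v,i+1}\to b_{v,i}$ for $i\in[k_v]$. Condition (A1) reads $\neg b_{v,r_v(e)}\leftrightarrow b_{w,r_w(e)+1}$. Condition (A2) reads $b_{v,i}\to b_{v,i+1}$ for every node $(v,i)$ that is not good. Condition (A3) reads $b_{v,i}\vee b_{w,j}$, where $i$ and $j$ are least with $h_v(i)\ge u_v(e)-\alpha$ and $h_w(j)>u_w(e)+\beta$. (If there is no such index, use $k_v+1$ or $k_w+1$, respectively.) Thus Step 4 is an instance of 2-SAT, and the running time is polynomial.

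The answer {\bf No} is correct by Lemmas~\ref{lem:in} and~\ref{lem:sel}. Suppose that Step 5 is reached. It can be carried out by (A1) and (A2). Each vertex of $V_1$ has exactly one selected node, so $\mu$ is a matching of $G$, and $\mu(v)$ lies in class $\rho(v)$ for $v\in V_1$. Therefore
\[
u_v(\mu(v))\ge h_v(\rho(v))-\alpha\qquad(v\in V),
\]
where both sides are $-\infty$ for $v\notin V_1$. Let $e=\{v,w\}$ have gain more than $2\alpha$ at $v$. Then $h_v(\rho(v))<u_v(e)-\alpha$. By (A3),
\[
u_w(\mu(w))\ge h_w(\rho(w))-\alpha>u_w(e)+\beta-\alpha.
\]
So $e$ does not $(2\alpha,\beta-\alpha)$-block $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sel}}\label{sec:sel}

Let $\sigma$ be $(\alpha,\beta)$-stable, and put $x:=\chi_\sigma\in{\bf P}$. Then $\sigma\subseteq E^+$, and by (S1) it covers exactly $V_1$. Define $\rho(v):=r_v(\sigma(v))$ for $v\in V_1$, and $\rho(v):=1$ otherwise.

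Let $e=\{v,w\}\in E^+$. By Lemma~\ref{lem:class}, $\lo_x(e,v)=1$ if and only if $\rho(v)<r_v(e)$, and $\hi_x(e,w)=1$ if and only if $\rho(w)>r_w(e)$. So (S2) gives (A1). The selected nodes thus form a union of components, and $\sigma$ is a perfect matching of these nodes. This gives (A2). Finally, (A3) follows from the stability of $\sigma$, because $u_v(\sigma(v))\le h_v(\rho(v))$ at every vertex. \qed

\section{Lower Bounds}\label{sec:low}

We first show that no bounded loss of stability can compensate for dropping the assumption $\beta\ge2\alpha$. The proof is in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:hard}
There are absolute constants $\varepsilon>0$ and $d$ with the following property. Let $\beta<2\alpha$ and $\gamma\ge\alpha$. Both problems below are NP-hard for graphs of maximum degree at most $d$.
\begin{description}
\item[(H1)] Distinguish instances with an $(\alpha,\beta)$-stable matching from instances in which every matching has more than $\varepsilon|V|$ edges that are $\gamma$-improving.
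\item[(H2)] Distinguish bipartite instances with an $(\alpha,\beta)$-stable matching from bipartite instances in which every matching is $(\gamma,0)$-blocked by more than $\varepsilon|V|$ edges.
\end{description}
This holds even if, at each vertex $v$, the order defined by $u_v(e)>u_v(f)+\alpha$ has at most one intransitive triple.
\end{theorem}

Taking $\alpha=\beta=\gamma=1$ in (H1) gives a purely ordinal statement.

\begin{corollary}
In the roommates problem with partial orders, it is NP-hard to distinguish instances with a strongly stable matching from instances with no weakly stable matching. This holds even if the degrees are bounded and each vertex has at most one intransitive triple.
\end{corollary}

Next, both losses in Theorem~\ref{thm:alg} are necessary. The following lemma is proved in Section~\ref{sec:loss}.

\begin{lemma}\label{lem:loss}
Let $\alpha\le\alpha'$ and $\beta'\le\beta$. If $\alpha'<2\alpha$ or $\beta'>\beta-\alpha$, then it is NP-hard to distinguish bipartite instances with an $(\alpha,\beta)$-stable matching from those with no $(\alpha',\beta')$-stable matching.
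\end{lemma}

Together, these results give the classification.

\begin{theorem}\label{thm:all}
Let $0\le\alpha\le\alpha'$ and $0\le\beta'\le\beta$ be rationals. Consider the problem of finding an $(\alpha',\beta')$-stable matching in an instance that has an $(\alpha,\beta)$-stable matching. If \eqref{eq:region} holds, it is solvable in polynomial time. Otherwise it is NP-hard, even in bipartite graphs.
\end{theorem}
\begin{proof}
If \eqref{eq:region} holds, apply Theorem~\ref{thm:alg}. If $\beta<2\alpha$, apply (H2) with $\gamma=\alpha'$, noting that an edge that $(\alpha',0)$-blocks also $(\alpha',\beta')$-blocks. In the remaining cases, apply Lemma~\ref{lem:loss}. Stability can be checked in polynomial time, so a search algorithm would solve these distinguishing problems.
\end{proof}

The classification is for non-negative parameters. It does not determine whether, for $\beta\ge2\alpha$ and $\alpha\le\gamma<2\alpha$, one can efficiently avoid just the $\gamma$-improving edges in general graphs.

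\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

A \emph{Label Cover} instance has a set $Y$ of variables and a family $\mathcal{C}$ of two-element subsets of $Y$, called constraints. It also has a map $\pi_{C,y}\colon[k]\to[k]$ for each $C\in\mathcal{C}$ and $y\in C$. A labeling $\ell\colon Y\to[k]$ \emph{satisfies} $C$ if some $i\in[k]$ has $\pi_{C,y}(i)=\ell(y)$ for both $y\in C$. We use the following standard consequence of the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}; see \cite{Feige} for the bound on occurrences.

\begin{lemma}[\cite{ALMSS,Feige,Raz}]\label{lem:lc}
There are constants $k\ge2$ and $D$ for which the following problem is NP-hard. Given a Label Cover instance in which each variable lies in at least one and at most $D$ constraints, distinguish the case where some labeling satisfies all constraints from the case where every labeling satisfies fewer than $|\mathcal{C}|/32$.
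\end{lemma}

Since $0\le\beta<2\alpha$, we have $\alpha>0$. Fix a rational $L>\max\{2\alpha,\gamma\}$. In particular, $L>\beta$.

\paragraph{The gadget.}
A \emph{half} is a bipartite graph with sides
\[
A:=\{p_i,q_i\mid i\in[k]\}\cup\{t_{ij}\mid i\ne j\},\qquad
B:=\{n_{ij}\mid i\ne j\}\cup R,
\]
where $(i,j)$ ranges over the ordered pairs of distinct elements of $[k]$, and $|R|=2k-2$. Thus $|A|=|B|+2$. We join $n_{ij}$ to $p_i$, $t_{ij}$, and $q_j$. We also join every $t_{ij}$ to every vertex of $R$.

A \emph{gadget} consists of two halves, the second written with primes, and the \emph{cross edges} $\{p_i,q'_i\}$ and $\{p'_i,q_i\}$ for $i\in[k]$. Edges between gadgets, called \emph{links}, are added below. In both halves, the utilities are as follows.
\[
\begin{array}{c|lll}
\text{vertex}&\multicolumn{3}{l}{\text{utilities}}\\ \hline
n_{ij}&2\alpha\text{ for }q_j&\alpha\text{ for }t_{ij}&0\text{ for }p_i\\
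p_i&2L\text{ for each }n_{ij}&L\text{ for each link}&0\text{ for the cross edge}\\
q_j&2L\text{ for the cross edge}&L\text{ for each link}&0\text{ for each }n_{ij}\\
t_{ij},\ r\in R&\multicolumn{3}{l}{0\text{ for each edge of the half}}
\end{array}
\]

For $c\in[k]$, define a perfect matching $\mu_c$ of the gadget. It contains $\{p_c,q'_c\}$ and $\{p'_c,q_c\}$. In each half, it matches $n_{ij}$ to $q_j$ if $i=c$, to $p_i$ if $j=c$, and to $t_{ij}$ otherwise. The $2k-2$ vertices $t_{ij}$ with $c\in\{i,j\}$ are matched to $R$. In either half, $q_c$ and all $p_i$ with $i\ne c$ receive utility $2L$, whereas $p_c$ and all $q_j$ with $j\ne c$ receive utility $0$.

\begin{lemma}\label{lem:gadget}
No edge of the gadget $(\alpha,\beta)$-blocks $\mu_c$.
\end{lemma}
\begin{proof}
A cross edge outside $\mu_c$ has gain $-2L$ at its end $p_i$ or $p'_i$. An edge at $R$ has gains $0$. The remaining edges outside $\mu_c$ meet some $n_{ij}$, and we list their gains with the gain at $n_{ij}$ first.
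\begin{description}
\item[Case 1: $i=c$.] The edge to $p_i$ has gains $(-2\alpha,2L)$, and the edge to $t_{ij}$ has gains $(-\alpha,0)$.
\item[Case 2: $j=c$.] The edge to $q_j$ has gains $(2\alpha,-2L)$, and the edge to $t_{ij}$ has gains $(\alpha,0)$.
\item[Case 3: $c\notin\{i,j\}$.] The edge to $p_i$ has gains $(-\alpha,0)$, and the edge to $q_j$ has gains $(\alpha,0)$.
\end{description}
Each of these edges has a gain below $-\beta$ or has no gain above $\alpha$. For the first edge of Case~1, this uses $\beta<2\alpha$.
\end{proof}

\paragraph{The instance.}
Take one gadget for each variable and nine gadgets for each constraint. For each gadget of a constraint $C$, each $y\in C$, and each $i\in[k]$, put $j:=\pi_{C,y}(i)$ and add two links. One joins $p_i$ in the constraint gadget to $q'_j$ in the gadget of $y$. The other joins $p'_i$ in the constraint gadget to $q_j$ in the gadget of $y$. The resulting graph $G_0$ is bipartite, with the sets $A\cup B'$ of all gadgets forming one side.

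We obtain $G$ by giving each vertex $z$ of $G_0$ two new \emph{guard vertices} $z_1,z_2$.
\begin{itemize}
\item For (H1), add the triangle on $z,z_1,z_2$. The vertex $z$ has utility $-L$ for $z_1$ and $-2L$ for $z_2$. The vertex $z_1$ has utility $L$ for $z_2$ and $0$ for $z$. The vertex $z_2$ has utility $L$ for $z$ and $0$ for $z_1$.
\item For (H2), add the path $z,z_1,z_2$. The vertex $z$ has utility $-L$ for $z_1$, and all utilities of $z_1$ and $z_2$ are $0$. The graph remains bipartite.
\end{itemize}
The degrees of $G$ and the ratio $|V|/|\mathcal{C}|$ are bounded in terms of $k$ and $D$. Each copy of $n_{ij}$ has exactly one intransitive triple. The other vertices have none, since their utilities are multiples of $L$.

\begin{lemma}\label{lem:yes}
If a labeling $\ell$ satisfies all constraints, then $G$ has an $(\alpha,\beta)$-stable matching.
\end{lemma}
\begin{proof}
Use $\mu_{\ell(y)}$ in the gadget of $y$. In the nine gadgets of $C$, use $\mu_c$, where $\pi_{C,y}(c)=\ell(y)$ for both $y\in C$. Add all edges $\{z_1,z_2\}$.

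By Lemma~\ref{lem:gadget}, no edge inside a gadget blocks. Every vertex $z$ of $G_0$ has non-negative utility, so an edge from $z$ to a guard vertex has gain at most $-L$ at $z$. Consider a link at $p_i$ or $p'_i$ in a gadget of $C$. If $i\ne c$, its gain at this end is $-L$. If $i=c$, its other end is $q'_{\ell(y)}$ or $q_{\ell(y)}$ in the gadget of some $y\in C$, and its gain there is $-L$. Since $L>\beta$, none of these edges blocks.
\end{proof}

Given a matching $\mu$ of $G$, call an edge \emph{bad} if it is $\gamma$-improving in the case of (H1), or if it $(\gamma,0)$-blocks $\mu$ in the case of (H2). In both cases, an edge whose two gains are at least $L$ is bad.

\begin{lemma}\label{lem:no}
If some matching $\mu$ of $G$ has at most $|\mathcal{C}|/(4D)$ bad edges, then some labeling satisfies at least $|\mathcal{C}|/32$ constraints.
\end{lemma}
\begin{proof}
Call a gadget \emph{clean} if no bad edge meets its vertices or their guard vertices. Call a constraint \emph{clean} if its nine gadgets and the gadgets of its two variables are clean. A bad edge spoils at most two gadgets, and hence at most $2D$ constraints. So at least half of the constraints are clean.

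We first show that each vertex $z$ of a clean gadget is matched by an edge of $G_0$. Suppose not. In the case of (H1), the triangle at $z$ contains at most one edge of $\mu$. If it contains none, then $\{z_1,z_2\}$ is bad. If it contains $\{z,z_1\}$, $\{z_1,z_2\}$, or $\{z_2,z\}$, then $\{z_1,z_2\}$, $\{z_2,z\}$, or $\{z,z_1\}$, respectively, has gains $L$ and $\infty$. In the case of (H2), one of $z$ and $z_2$ is unmatched. Its edge to $z_1$ has one infinite gain and one non-negative gain. Each possibility gives a bad edge, a contradiction.

Consider a half of a clean gadget. All neighbors of $B$ in $G_0$ lie in $A$, and $|A|=|B|+2$. Hence exactly two vertices of the half are matched outside it, each by a cross edge or a link. For a variable $y$ with a clean gadget, define
\[
\Lambda(y):=\{j\in[k]\mid q_j\text{ or }q'_j\text{ in this gadget is matched outside its half}\}.
\]
Then $|\Lambda(y)|\le4$, and at most four links of $\mu$ meet the gadget of $y$.

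Let $C$ be clean. Every link at a gadget of $C$ ends in one of its two variable gadgets, so at most eight such links belong to $\mu$. Thus one of the nine gadgets of $C$ meets no link of $\mu$. In that gadget, $\mu$ contains a cross edge. Let $p\in\{p_i,p'_i\}$ be the end of this edge that receives utility $0$.

Fix $y\in C$, and put $j:=\pi_{C,y}(i)$. A link joins $p$ to a vertex $q\in\{q_j,q'_j\}$ of the gadget of $y$. Its gain at $p$ is $L$. Since it is not bad, its gain at $q$ is less than $L$. Hence $q$ receives positive utility, so it is matched outside its half. We conclude that $\pi_{C,y}(i)\in\Lambda(y)$ for both $y\in C$, with the same $i$.

Choose $\ell(y)$ uniformly and independently from $\Lambda(y)$ whenever this set is defined and non-empty, and arbitrarily otherwise. Each clean constraint is satisfied with probability at least $1/16$. The expected number of satisfied constraints is therefore at least $|\mathcal{C}|/32$.
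\end{proof}

Choose $\varepsilon>0$, depending only on $k$ and $D$, such that $\varepsilon|V|\le|\mathcal{C}|/(4D)$ for all constructed instances. Theorem~\ref{thm:hard} now follows from Lemmas~\ref{lem:lc}, \ref{lem:yes}, and~\ref{lem:no}. \qed

\subsection{Proof of Lemma~\ref{lem:loss}}\label{sec:loss}

We reduce from 3-SAT with exactly three literals in each clause. Fix a rational $L>\max\{\alpha',\beta\}$, and define two numbers $a,b$ as follows.
\begin{description}
\item[Case 1: $\alpha'<2\alpha$.] Put $(a,b):=(2\alpha,0)$.
\item[Case 2: $\alpha'\ge2\alpha$ and $\beta'>\beta-\alpha$.] Put $(a,b):=(-\beta',L)$.
\end{description}

For each variable, take a cycle $z_0,z_1,z_2,z_3$. The edge $\{z_i,z_{i+1}\}$ has utility $2L$ for $z_i$ and $0$ for $z_{i+1}$, with indices modulo $4$. The vertices $z_0$ and $z_1$ represent the positive and the negative literal, respectively.

For each clause, take a complete bipartite graph with sides $\{c_0,\dots,c_3\}$ and $\{d_0,\dots,d_3\}$. The vertices $c_1,c_2,c_3$ have utility $\alpha$ for $d_0$ and $d_1$. All other utilities in this graph are $0$. For $i\in[3]$, add a link from $c_i$ to the vertex of the $i$th literal of the clause. It has utility $a$ for $c_i$ and $b$ for the literal vertex. The side on which a link ends depends on the sign of its literal. To keep the whole graph bipartite, we use formulas in which the literals of each clause are all positive or all negative. This restriction of 3-SAT is NP-complete~\cite{Gold}. We place $c_0,\dots,c_3$ on the side opposite to the literal vertices of their clause.

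Suppose that the formula has a satisfying assignment. In each cycle, take the perfect matching that gives utility $2L$ to the true literal and $0$ to the false one. In each clause, choose $i\in[3]$ whose literal is true. Match the other two vertices of $\{c_1,c_2,c_3\}$ to $d_0,d_1$, and match $c_0,c_i$ to $d_2,d_3$. A cycle edge outside the matching has a gain of $-2L$. No edge within a clause graph has a gain above $\alpha$. A link to a true literal has gain $b-2L\le-L$ at that literal. A link to a false literal has gains $a-\alpha$ and $b$. In Case~1 these are $\alpha$ and $0$, and in Case~2 we have $a-\alpha<-\beta$. So the matching is $(\alpha,\beta)$-stable.

Conversely, let $\mu$ be $(\alpha',\beta')$-stable. If some $d_j$ were unmatched, then $\{c_0,d_j\}$ would have one infinite gain and one non-negative gain, and it would block. Hence $\mu$ contains a perfect matching of every clause graph, and it contains no link. In each clause, some $c_i$ with $i\in[3]$ receives utility $0$. Suppose that its literal vertex does not receive utility $2L$. Then the link has gain $a$ at $c_i$ and gain at least $b$ at the other end. In both cases it $(\alpha',\beta')$-blocks $\mu$, a contradiction. So each clause has a literal whose vertex receives utility $2L$. The vertices $z_0$ and $z_1$ of one cycle cannot both receive $2L$, because the two edges required share $z_1$. Setting these literals to true therefore satisfies the formula. \qed

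\end{document}
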